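\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bm}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Do Latent Groups Change across Quantiles?\\
A Minimax Optimal Test for Nonparametric\\ Panel Data Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individuals in a panel may share a regression curve at one quantile level and belong to different groups at another.
Whether such regrouping can be tested was left open by Zhang, Wang, Lian and Li.
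Comparing estimated memberships requires well separated groups, yet under continuity the separation must vanish wherever the grouping changes.
This article constructs a test that needs no separation and uses a standard normal critical value.
It allows individual effects, serial dependence, individual-specific error distributions and any number of quantile levels.
With $n$ individuals, $T$ periods, at most $K$ groups at each level and curves of smoothness $d$, the test detects every regrouping whose size exceeds a multiple of
\[
T^{-1/2}n^{-1/(4K-4)}+(nT^2)^{-d/(4d+1)},
\]
for $n$ in an explicit polynomial range of $T$.
A matching lower bound shows that this is the minimax rate, with no logarithmic gap.
The rate is $o(T^{-1/2})$, so regrouping can be detected even when no individual can be classified better than by guessing.
\end{abstract}

\section{Introduction}

Latent groups are a widely used compromise between pooling all individuals in a panel and fitting each of them separately.
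The groups can be estimated by K-means \citep{BM15}, by the classifier-Lasso \citep{SSP16} or by a concave fused penalty \citep{MH17}, and the group-specific regression functions may be nonparametric \citep{VL17}.
The standard theory assumes that the groups are far apart relative to the error of an individual estimate, which is at least of order $T^{-1/2}$.
Memberships are then recovered exactly, and inference proceeds as if they were known.

In quantile regression there is one grouping for each quantile level.
\citet{GV19} and \citet{YGV22} estimate it at a given level, while \citet{ZWZ19} combine several levels under the assumption that the grouping is common to them.
\citet{ZWLL21} allow both the nonparametric curves and the memberships to depend on the level, and they find a weather station that changes its group between the levels $0.5$ and $0.9$.
To decide whether such a finding is real, or whether levels may be combined, one needs a test of the hypothesis that all levels share one grouping.
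They pose this problem at the end of their Section 3 and leave it open, because the null hypothesis is high-dimensional.

Two difficulties arise.
First, separation cannot be taken for granted.
Quantile curves move continuously with the level, so a partition can change only at a level where two group curves meet.
Secondly, without separation the null hypothesis contains $n$ labels that cannot be estimated, together with unknown curves, individual effects and error distributions.

The closest result known to us is that of \citet{GM22}.
They compare the labels of two independent Gaussian samples, each a symmetric mixture of two components, and find the sharp boundary for detecting a few switched labels when the components are of order $\sqrt{\log n}$ standard deviations apart.
\citet{GBW20} test the opposite hypothesis that two clusterings are independent, and \citet{LS17} test the number of groups in a linear panel.
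Overlapping components have been studied for estimation in Gaussian mixtures, where $K$ components can be learned at the rate $n^{-1/(4K-2)}$ \citep{HK18,WY20,DWYZ23}.
None of these works gives a test of a common partition for $K$ unseparated groups, or the rate of that problem.

The contribution of this article has three parts.
First, Section \ref{sec:method} constructs a test whose size is controlled uniformly, whatever the distances between the groups, their sizes and the number of levels (Theorem \ref{thm:size}).
Secondly, Section \ref{sec:theory} shows that it detects regrouping at the rate
\begin{equation}\label{eq:rate}
\varepsilon_{n,T}=T^{-1/2}n^{-1/(4K-4)}+(nT^2)^{-d/(4d+1)}
\end{equation}
(Theorem \ref{thm:power}).
The factor $n^{-1/(4K-4)}$ is smaller than the estimation rate quoted above.
It comes from a geometric inequality (Proposition \ref{prop:geo}) that exploits the presence of only $K$ groups at each single level.
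Finally, no test can improve on \eqref{eq:rate} (Theorem \ref{thm:lower}).
Section \ref{sec:concl} discusses the limits of these results, and Section \ref{sec:proofs} contains all proofs.

\section{Model Settings and Methodology}\label{sec:method}

\subsection{Quantile regression models with level-dependent subgroups}

We observe $(y_{it},x_{it})\in\mathbb{R}\times[0,1]$ for $1\le i\le n$ and $1\le t\le T$.
Following \citet{ZWLL21}, write the conditional $\tau$-th quantile as
\begin{equation}\label{eq:model}
Q_\tau(y_{it}|x_{it})=\mu_{i,\tau}+m_{i,\tau}(x_{it}),\qquad \int_0^1m_{i,\tau}(x)dx=0,
\end{equation}
where the individual effects $\mu_{i,\tau}$ are unrestricted.
The levels of interest are $\tau_1<\dots<\tau_Q$, and $Q$ may grow with $(n,T)$ at any rate.
At each level, individuals with the same curve form a group.
There are at most $K$ groups at each level, where $K\ge2$ is fixed and given.

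Let $\HH$ be the Hilbert space of tuples $z=(z_1,\dots,z_Q)$ of functions in $L^2[0,1]$, with $\|z\|^2=Q^{-1}\sum_q\|z_q\|_2^2$, and put $\bm m_i=(m_{i,\tau_1},\dots,m_{i,\tau_Q})$.
The amount of regrouping is the number $\D\ge0$ defined by
\begin{equation}\label{eq:D}
\D^2=\min_{a_1,\dots,a_K\in\HH}\ \frac1n\sum_{i=1}^n\min_{k\le K}\|\bm m_i-a_k\|^2 .
\end{equation}
Thus $\D^2$ is the smallest mean squared bias incurred by imposing one partition into $K$ groups on all levels.
We test $H_0:\D=0$.

\begin{remark}
If there are exactly $K$ groups at each level, $H_0$ says that the $Q$ partitions coincide.
In general, $H_0$ also lets groups of the common partition have equal curves at some levels.
These models must be included when separation is not assumed: adding $\epsilon k(x_{it}-1/2)$ to the responses in group $k$, for any sufficiently small $\epsilon>0$, makes all $Q$ partitions coincide.
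A bound $K$ is needed for the same reason.
The design of Experiment 4 in \citet{ZWLL21} has $\D>0$ with $K=3$.
\end{remark}

\subsection{Replicated estimation of the individual curves}\label{sec:rep}

The test uses several nearly independent and nearly unbiased estimates of each $\bm m_i$.
Let $d$ be the smoothness of the curves and $s$ that of the error densities; see (A3) and (A4) below.
Set
\[
J=\lceil T^{(s+1)/(2d+s+1)}\rceil,\qquad L=T/J,\qquad H=\lceil (nT^2)^{1/(4d+1)}\rceil .
\]
Cut the time axis into a fixed number of blocks of common length $N\asymp T$, separated by gaps of length $l_T=\lceil\log^2T\rceil$.
The pilot sample $\mathcal T_0$ consists of every $l_T$-th time point of the first block.

Fix an individual $i$, a level $\tau$ and the $j$-th of $J$ equal subintervals of $[0,1]$.
On this subinterval let $\bm B(x)=(1,u,\dots,u^{\lceil d\rceil-1})^\top$ with $u=Jx-j+1$, and let $\bm B(x)=\bm0$ elsewhere.
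For a set $\mathcal T$ of time points define the score
\[
\widehat{\bm g}_{\mathcal T}(\bm\theta)=\frac{J}{|\mathcal T|}\sum_{t\in\mathcal T}\bm B(x_{it})\big(\tau-I\{y_{it}\le\bm B(x_{it})^\top\bm\theta\}\big).
\]
Let $\widetilde{\bm\theta}$ be the coefficient in the $\tau$-th quantile regression of $y_{it}$ on $\bm B(x_{it})$ over $\mathcal T_0$.
With $h=L^{-1/5}$, put
\[
\widehat{\bm\Gamma}=\frac{J}{2h|\mathcal T_0|}\sum_{t\in\mathcal T_0}\bm B(x_{it})\bm B(x_{it})^\top I\{-h<y_{it}-\bm B(x_{it})^\top\widetilde{\bm\theta}\le h\},
\]
replaced by the identity matrix if it is singular.

The estimator of stage $0$ is $\widetilde{\bm\theta}$.
An estimator of stage $\nu$ is built from $s$ estimators of stage $\nu-1$, which share no block except the pilot, and from a new block $\mathcal T$.
For a nonempty $\mathcal S\subset\{1,\dots,s\}$, let $\bar{\bm\theta}_{\mathcal S}$ be the average of the estimators indexed by $\mathcal S$.
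The new estimator is
\begin{equation}\label{eq:newton}
\sum_{\mathcal S}c_{\mathcal S}\big\{\bar{\bm\theta}_{\mathcal S}+\widehat{\bm\Gamma}^{-1}\widehat{\bm g}_{\mathcal T}(\bar{\bm\theta}_{\mathcal S})\big\},
\qquad c_{\mathcal S}=(-1)^{s-|\mathcal S|}|\mathcal S|^s/s! .
\end{equation}
For $s=1$ this is a Newton step on fresh data.
For $s>1$ it also extrapolates across sample sizes, in the spirit of the split-panel jackknife \citep{DJ15}.

We stop at stage $3s$, using the same blocks for all $(i,\tau,j)$, and join the $J$ fitted polynomials into a curve $\widehat Q_{i,\tau}$.
Let $\Pi$ be the $L^2$ projection onto the functions that have zero integral and are polynomials of degree less than $\lceil d\rceil$ on each of $H$ equal subintervals.
It annihilates constants and therefore removes the individual effects.
A replicate is
\[
X_i=\sqrt T\,(\Pi\widehat Q_{i,\tau_1},\dots,\Pi\widehat Q_{i,\tau_Q}),
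\]
an element of a finite-dimensional subspace $\HH_H$ of $\HH$.
We compute $2K+5$ replicates $X_i^{(1)},\dots,X_i^{(2K+5)}$ that share no block except the pilot.

\subsection{Test statistics}

For an affine subspace $A$, which may be a point or a line, let $r_A(z)$ be $z$ minus its orthogonal projection on $A$.
Under $H_0$ the vectors $\bm m_i$ lie in an affine subspace of dimension $K-1$, and the first statistic checks this.
Let $\widehat A$ minimize
\[
\mathcal N(A)=\sum_{i=1}^n\big\langle r_A(X_i^{(1)}),r_A(X_i^{(2)})\big\rangle
\]
over the $(K-1)$-dimensional affine subspaces of $\HH_H$, and set
\[
S_1=\frac{\mathcal N(\widehat A)}{\sqrt{V+nH/\log n}},\qquad
V=\frac14\sum_{i=1}^n\big\langle X_i^{(1)}-X_i^{(2)},X_i^{(3)}-X_i^{(4)}\big\rangle^2 .
\]
The minimizer is explicit.
It passes through the mean $\bar X$ of all $X_i^{(1)}$ and $X_i^{(2)}$, and its directions are the $K-1$ leading eigenvectors of the symmetric part of $\sum_i(X_i^{(1)}-\bar X)\otimes(X_i^{(2)}-\bar X)$.

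The second statistic looks for regrouping inside $\widehat A$.
For $K=2$ we put $S_2=0$.
For $K\ge3$, let $Y_i^{(0)},\dots,Y_i^{(2K)}$ be the projections on $\widehat A$ of the last $2K+1$ replicates.
A configuration $\bm a=(a_1,\dots,a_K)$ consists of distinct points of $\widehat A$, and $\ell_{jk}$ denotes the line through $a_j$ and $a_k$.
Define
\[
Z_{ik}(A)=\frac{\langle r_A(Y_i^{(2k-1)}),r_A(Y_i^{(2k)})\rangle}{1+\|r_A(Y_i^{(0)})\|^2},\qquad
U_i(\bm a)=\sum_{j<k}Z_{ij}(\ell_{jk})\prod_{l\ne j,k}Z_{il}(\{a_l\}).
\]
Call $\bm a$ admissible if $\max_i\min_k\|Y_i^{(0)}-a_k\|\le n^{1/8}$, and let
\[
S_2=\inf_{\bm a\text{ admissible}}\frac{\sum_iU_i(\bm a)}{\sqrt{\sum_iU_i(\bm a)^2+n/\log n}},
\]
with $\inf\emptyset=\infty$.
This is a global minimization in $K(K-1)$ real variables, whatever $n$, $T$ and $Q$ are.
Given $\alpha\in(0,1)$, the test rejects $H_0$ when
\begin{equation}\label{eq:test}
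\max(S_1,S_2)>\Phi^{-1}(1-\alpha/2),
\end{equation}
where $\Phi$ is the standard normal distribution function.

Each term of $U_i(\bm a)$ estimates a positive multiple of a nonnegative polynomial that vanishes at all $K$ centers.
Its mean is therefore nearly zero under $H_0$, whichever group $i$ belongs to.
Vanishing polynomials are a classical tool for mixtures \citep{L89}, and the usual choice $\prod_k\|z-a_k\|^2$ has degree $2K$.
Replacing two points by the line through them lowers the degree to $2K-2$.
The next result shows that this loses only a constant factor against regrouping.

For distinct $a_1,\dots,a_K\in\HH$ and $z\in\HH$, let
\[
\delta_{\bm a}(z)=\min_k\|z-a_k\|,\qquad \lambda_{\bm a}(z)=\max_{j<k}\dist(z,\ell_{jk}),\qquad \psi_{\bm a}=\min(\delta_{\bm a},\lambda_{\bm a}).
\]

\begin{proposition}\label{prop:geo}
If there are at most $K$ groups at each level, then for all distinct $a_1,\dots,a_K\in\HH$,
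\[
\D^2\le\frac{256K^2}{n}\sum_{i=1}^n\psi_{\bm a}(\bm m_i)^2 .
\]
\end{proposition}

The constant does not depend on $Q$.
The hypothesis is essential, since $K+1$ distinct collinear points $\bm m_i$ would make the right side zero for centers on the same line.

\section{Asymptotic Theory}\label{sec:theory}

This section gives the size and the power of the test \eqref{eq:test}, and then the lower bound.
Fix constants $0<c_0<C_0$, a real $d\ge2$ and an integer $1\le s\le2d-1$.
The following assumptions are imposed for every $i$ and every $\tau\in\{\tau_1,\dots,\tau_Q\}$.
\begin{enumerate}
\item[(A1)] The processes $\{(y_{it},x_{it})\}_t$ are independent across $i$ and strictly stationary. Their $\beta$-mixing and maximal correlation coefficients at lag $l$ are at most $C_0e^{-c_0l}$.
\item[(A2)] The density of $x_{it}$ on $[0,1]$ takes values in $[c_0,C_0]$.
\item[(A3)] Let $F_{i,\tau}(\cdot|x)$ be the distribution function of $y_{it}-\mu_{i,\tau}-m_{i,\tau}(x_{it})$ given $x_{it}=x$. Then $F_{i,\tau}(0|x)=\tau$, and on $[-c_0,c_0]$ this function has a derivative $f_{i,\tau}(\cdot|x)\ge c_0$ that is bounded by $C_0$ together with its first $s$ derivatives.
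\item[(A4)] The H\"older norm of order $d$ of $m_{i,\tau}$ is at most $C_0$.
\item[(A5)] At most $K$ of the curves $m_{1,\tau},\dots,m_{n,\tau}$ are distinct.
\item[(A6)] $n\to\infty$ and $n\le T^\kappa$ for some fixed $0<\kappa<4\gamma-2$, where $\gamma=d(s+1)/(2d+s+1)$.
\end{enumerate}

Let $\mathcal P$ be the class of laws satisfying (A1)--(A5), and let $\mathcal P_0$ be its subclass with $\D=0$.
Assumptions (A2)--(A4) with $s=1$ are those of \citet{ZWLL21}.
They place no moment condition on the errors, and they allow the covariate and error densities to differ across individuals and to be discontinuous in $x$.
Assumption (A1) is stronger than their $\alpha$-mixing condition, but it covers transformed stationary Gaussian autoregressions.
Assumption (A5) restricts neither the sizes of the groups nor the distances between them.

Assumption (A6) allows any $\kappa<2/3$ when $(d,s)=(2,1)$, any $\kappa<2$ when $(d,s)=(2,3)$, and any fixed $\kappa$ under enough smoothness.
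The estimation theory of \citet{ZWLL21} needs $n=o(T^{1/2})$.
For growth conditions in linear models with a common slope, see \citet{GGV20} and \citet{CW26}.

\begin{theorem}[Uniform validity]\label{thm:size}
Under \textup{(A6)}, the test \eqref{eq:test} satisfies
\[
\limsup_{n\to\infty}\ \sup_{\PP\in\mathcal P_0}\PP(\text{reject})\le\alpha .
\]
\end{theorem}

The test uses only $K$, $d$ and $s$, and not the constants $c_0$ and $C_0$.
It remains valid if $K$ overstates the number of groups.

\begin{theorem}[Power]\label{thm:power}
Suppose that \textup{(A6)} holds and that $n\ge T^{\kappa_0}$ for some fixed $\kappa_0>1/(2d)$.
For every $\beta>0$ there is $M<\infty$, not depending on the levels or on their number, such that
\[
\liminf_{n\to\infty}\ \inf_{\PP\in\mathcal P:\ \D\ge M\varepsilon_{n,T}}\PP(\text{reject})\ge1-\beta .
\]
\end{theorem}

For the lower bound, the levels must not collapse to a single point.
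Call them spread if they lie in a fixed compact subset of $(0,1)$ and there are two fixed disjoint closed intervals $I_1,I_2\subset(0,1)$, each containing a fraction of the levels that is bounded away from zero.
Any $Q\ge2$ fixed levels are spread, and so are equally spaced grids of a fixed compact subinterval of $(0,1)$.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that the levels are spread, that $c_0$ is small enough and that $C_0$ is large enough.
For every $\beta>0$ there is $c>0$ such that, for any sequence $T=T(n)\ge1$,
\[
\liminf_{n\to\infty}\ \inf_{\text{tests}}\Big\{\sup_{\PP\in\mathcal P_0}\PP(\text{reject})+\sup_{\PP\in\mathcal P:\ \D\ge c\varepsilon_{n,T}}\PP(\text{accept})\Big\}\ge1-\beta .
\]
\end{theorem}

The three theorems identify $\varepsilon_{n,T}$ as the minimax rate for $T^{\kappa_0}\le n\le T^\kappa$.
Its first term is the cost of overlapping groups, and its second term is the cost of the unknown shape of the curves.
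The second term dominates for $K=2$.
For $K\ge3$ either can dominate; with $K=3$ and $d=2$, for example, the change occurs at $n\asymp T^{4/7}$.
An arbitrarily fine grid of levels has the same rate as two levels.

\begin{remark}\label{rmk:class}
In the range of Theorem \ref{thm:power}, $\varepsilon_{n,T}=o(T^{-1/2})$.
Take the alternative in Step 2 of the proof of Theorem \ref{thm:lower}, with a spacing $\Delta$ such that $\varepsilon_{n,T}\ll\Delta\ll T^{-1/2}$.
The power of the test then tends to one.
Yet the data of any individual, whatever its groups, have $\chi^2$-divergence at most $(1+C\Delta^2)^T-1\to0$ from one fixed law.
Hence no classifier beats guessing asymptotically, even if it is given the true curves.
\end{remark}

\begin{remark}
Theorem \ref{thm:power} cannot be deduced from a minimax result on counting the distinct vectors $\bm m_i$.
If (A5) is dropped under the alternative, a $K$-point law can match $2K-1$ moments of a $(K+1)$-point law.
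After a translation that puts one of the $K$ atoms at the origin, the calculation \eqref{eq:chi} gives the slower lower bound $T^{-1/2}n^{-1/(4K)}$.
\end{remark}

\begin{remark}
If the curves are known to be linear, take $J=H=1$ and $\bm B(x)=(1,x)^\top$.
All approximation errors in the proofs vanish, and Lemma \ref{lem:op} can be replaced by the Hilbert--Schmidt bound $C\sqrt n$.
Theorems \ref{thm:size} and \ref{thm:power} then hold with the rate $T^{-1/2}n^{-1/(4K-4)}$ whenever $n\to\infty$ and $n\le T^\kappa$ with $\kappa<2s$.
This rate is optimal for fixed levels, because Step 2 of the proof of Theorem \ref{thm:lower} has linear curves on $I_1\cup I_2$.
\end{remark}

\section{Conclusions and Discussions}\label{sec:concl}

A common latent grouping across quantile levels can be tested without estimating any membership, and \eqref{eq:rate} is the optimal rate of detection.
Regrouping becomes detectable at a polynomially smaller scale than the one at which homogeneity pursuit can recover the groups.

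Three questions remain.
First, optimality is proved only for $T^{\kappa_0}\le n\le T^\kappa$.
The lower end is the point at which $\varepsilon_{n,T}$ reaches $T^{-1/2}$.
The upper end comes from the bias of the individual estimates, and we do not know whether it is sharp.
Secondly, the test is conservative and splits the sample many times.
Its constants are not optimized and its finite-sample behavior is not studied here.
The proofs use the replicates only through Lemma \ref{lem:rep}, so any more economical estimator with the same properties may be substituted.
Finally, the choice of $H$ uses $d$, and adaptation to unknown smoothness is not addressed.

\section{Technical proofs}\label{sec:proofs}

Section \ref{sec:pgeo} proves Proposition \ref{prop:geo}.
Section \ref{sec:pupper} proves Theorems \ref{thm:size} and \ref{thm:power}, followed by three auxiliary lemmas, and Section \ref{sec:plower} proves Theorem \ref{thm:lower}.
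Constants $c$ and $C$ do not depend on $n$, $T$, the levels or the law in $\mathcal P$, and all $O_p$ terms are uniform in the same sense.

\subsection{Proof of Proposition \ref{prop:geo}}\label{sec:pgeo}

\begin{proof}
We drop the subscript $\bm a$.
Put $K_2=\binom K2$, $\eta=1/(4\sqrt{K_2})$, $\psi_i=\psi(\bm m_i)$ and $\bar\psi^2=n^{-1}\sum_i\psi_i^2$.
Let $v^{jk}$ be a unit direction of $\ell_{jk}$, and let $v=v^{12}$.
For unit vectors put $\omega(u,u')=\min(\|u-u'\|,\|u+u'\|)$, which satisfies the triangle inequality.

\medskip\noindent\textit{Case 1. Some $\omega(v^{jk},v)$ exceeds $\eta$.}
Take $z$ with $\delta(z)>0$, and put $u^j=(z-a_j)/\|z-a_j\|$.
Since $\sin\phi\ge\sqrt2\sin(\phi/2)$ for $\phi\in[0,\pi/2]$,
\[
\lambda(z)\ge\dist(z,\ell_{jk})\ge\delta(z)\,\omega(u^j,v^{jk})/\sqrt2\qquad\text{for all }j\ne k.
\]
So two lines through a common center have directions within $2\sqrt2\lambda(z)/\delta(z)$ of each other.
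Any $\ell_{jk}$ either shares a center with $\ell_{12}$ or is linked to it by $\ell_{1j}$.
Therefore $\eta\le4\sqrt2\lambda(z)/\delta(z)$, and $\delta(z)^2\le512K_2\psi(z)^2$ for every $z$.
The claim follows because $\D^2\le n^{-1}\sum_i\delta(\bm m_i)^2$.

\medskip\noindent\textit{Case 2. After a choice of signs, $\|v^{jk}-v\|\le\eta$ for all $j<k$.}
We show that the partition at one well chosen level fits all levels.
Let $\mathcal L_i$ be the set of pairs $j<k$ with $\dist(\bm m_i,\ell_{jk})\le\psi_i$.
It contains all pairs if $\psi_i=\lambda(\bm m_i)$.
Otherwise it contains all pairs that involve the center nearest to $\bm m_i$.
Hence any two of the sets $\mathcal L_i$ intersect.

With the subscript $q$ denoting the component at level $\tau_q$, define
\[
R_{iq}^2=\sum_{(j,k)\in\mathcal L_i}\|r_{\ell_{jk}}(\bm m_i)_q\|_2^2,\qquad\text{so that}\qquad Q^{-1}\sum_qR_{iq}^2\le K_2\psi_i^2 .
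\]
Draw $q$ at random with probability $\|v_q\|_2^2/Q$.
The ratios
\[
\frac{\sum_{j<k}\|v^{jk}_q-v_q\|_2^2}{\|v_q\|_2^2}\qquad\text{and}\qquad\frac{n^{-1}\sum_iR_{iq}^2}{\|v_q\|_2^2}
\]
have means at most $K_2\eta^2=1/16$ and $K_2\bar\psi^2$.
By Markov's inequality there is a level $q$, with $v_q\ne0$, at which they are at most $1/4$ and $2K_2\bar\psi^2$.
At this level, $\|v_q^{jk}\|_2\ge\|v_q\|_2/2$ for all $j<k$.

Let $i$ and $i'$ belong to the same group at level $q$, and take $(j,k)\in\mathcal L_i\cap\mathcal L_{i'}$.
For some real $t$,
\[
\bm m_i-\bm m_{i'}=tv^{jk}+r_{\ell_{jk}}(\bm m_i)-r_{\ell_{jk}}(\bm m_{i'}).
\]
The $q$-th component of the left side is zero, so $|t|\le2(R_{iq}+R_{i'q})/\|v_q\|_2$.
It follows that $\|\bm m_i-\bm m_{i'}\|\le h_i+h_{i'}$, where $h_i=\psi_i+2R_{iq}/\|v_q\|_2$.
In each of the at most $K$ groups at level $q$, use the member with the smallest $h_i$ as a center in \eqref{eq:D}.
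This gives
\[
\D^2\le\frac4n\sum_ih_i^2\le4(2+16K_2)\bar\psi^2\le256K^2\bar\psi^2 .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:size} and \ref{thm:power} and auxiliary lemmas}\label{sec:pupper}

Put $\vartheta_i=\sqrt T(\Pi m_{i,\tau_1},\dots,\Pi m_{i,\tau_Q})$ and $b=T^{1/2-\gamma}$.
By (A4) and (A6), for some $c>0$,
\begin{equation}\label{eq:b}
\|\vartheta_i-\sqrt T\bm m_i\|\le C\sqrt TH^{-d},\qquad b^2\le n^{-1/2-c}.
\end{equation}
By Lemma \ref{lem:rep} we may condition on the pilot sample and, at the cost of $o(1)$ in every probability, assume the following.
The replicates are $X_i^{(l)}=z_i+e_i^{(l)}$ with nonrandom $z_i$.
The $e_i^{(l)}$ are centered, independent over $(i,l)$ and identically distributed over $l$.
For all $p\ge2$ and $v\in\HH$,
\begin{equation}\label{eq:rep}
\|z_i-\vartheta_i\|\le Cb,\qquad \E|\langle e_i^{(l)},v\rangle|^p\le C_p\|v\|^p,\qquad \E\|e_i^{(l)}\|^p\le C_pH^{p/2}.
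\end{equation}
In particular, the covariance operator $\Sigma_i$ of $e_i^{(l)}$ has norm at most $C$ and trace at most $CH$.

We first record some facts about $U_i$, for $K\ge3$.
Condition also on the first four replicates, so that $\widehat A$ is fixed.
Let $\zeta_i$ be the projection of $z_i$ on $\widehat A$, and put
\[
w_i=\|Y_i^{(0)}-\zeta_i\|,\qquad \Xi_i=1+\max_l\|Y_i^{(l)}-Y_i^{(0)}\|^2 .
\]
Since $\widehat A$ has dimension $K-1$, \eqref{eq:rep} bounds every moment of $w_i$ and $\Xi_i$.
Each $r_A$ is $1$-Lipschitz, and $(x+y)^2\le(1+x^2)(1+y^2)$.
Hence $|Z_{ik}(A)|\le\Xi_i$ for every $A$, and
\begin{equation}\label{eq:env}
\sup_{\bm a}|U_i(\bm a)|\le K^2\Xi_i^{K-1},\qquad \PP\big(\max_iw_i>n^{1/8}/2\big)\to0 .
\end{equation}

Let $\varpi(x)=x^2/(1+x^2)$.
Given $Y_i^{(0)}$, the factors in each term of $U_i(\bm a)$ are independent.
Since $r_A$ is affine, $Z_{ik}(A)$ has conditional mean $\|r_A(\zeta_i)\|^2/(1+\|r_A(Y_i^{(0)})\|^2)$.
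This differs from $\varpi(\dist(\zeta_i,A))$ by a factor of at most $2(1+w_i^2)$ in either direction.
Integrate over $Y_i^{(0)}$, using Jensen's inequality for the lower bound.
The mean $\bar U_i(\bm a)=\E U_i(\bm a)$ then satisfies, uniformly in $\bm a$,
\begin{equation}\label{eq:mean}
\bar U_i(\bm a)\asymp\sum_{j<k}\varpi(\dist(\zeta_i,\ell_{jk}))\prod_{l\ne j,k}\varpi(\|\zeta_i-a_l\|).
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:size}}]
Under $H_0$ the $\vartheta_i$ take at most $K$ values.
We show that each statistic exceeds $\Phi^{-1}(1-\alpha/2)$ with probability at most $\alpha/2+o(1)$.

Choose a $(K-1)$-dimensional affine subspace $A_0\subset\HH_H$ containing all $\vartheta_i$, and put
\[
W_i=H^{-1/2}\langle r_{A_0}(X_i^{(1)}),r_{A_0}(X_i^{(2)})\rangle .
\]
Then $S_1\le\sum_iW_i/\sqrt{V/H+n/\log n}$.
We have $\|r_{A_0}(z_i)\|\le Cb$.
Conditioning on one factor in \eqref{eq:rep} gives $\E\langle Pe_i^{(1)},e_i^{(2)}\rangle^4\le CH^2$ for every orthogonal projection $P$.
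Therefore
\[
0\le\E W_i\le Cb^2,\qquad \E W_i^4\le C,\qquad \mathrm{Var}(W_i)\le H^{-1}\tr(\Sigma_i^2)+Cb^2 .
\]
Moreover, $V/H$ has mean $H^{-1}\sum_i\tr(\Sigma_i^2)$ and variance at most $Cn$.
By \eqref{eq:b}, Lemma \ref{lem:clt} applies and gives the claim for $S_1$.

For $S_2$, let $K\ge3$ and condition on the first four replicates.
Choose a configuration $\bm a^0$ that contains the projections of all $\vartheta_i$ on $\widehat A$, adding arbitrary points if necessary.
Each $\zeta_i$ is within $Cb$ of a center, so $\bm a^0$ is admissible with probability tending to one by \eqref{eq:env}.
In each term of \eqref{eq:mean}, that center either lies on $\ell_{jk}$ or is one of the $a_l$.
Hence $0\le\bar U_i(\bm a^0)\le Cb^2$.
Lemma \ref{lem:clt}, with $W_i=U_i(\bm a^0)$ and $\widehat V=\sum_iW_i^2$, completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:power}}]
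We show that, outside an event of probability $o(1)$, acceptance implies $\D\le O_p(1)\varepsilon_{n,T}$.
This proves the theorem.
The reduction to a space of fixed dimension follows the plan used for estimation by \citet{DWYZ23}.
Since $\kappa_0>1/(2d)$, we have $H\le Cn^{1-2\epsilon}$ for some $\epsilon>0$.

\medskip\noindent\textit{Step 1. The $z_i$ are close to $\widehat A$.}
Let $R(A)^2=\sum_i\|r_A(z_i)\|^2$ and $e_i=e_i^{(1)}+e_i^{(2)}$, and let $P_A$ project on the directions of $A$.
Then
\begin{equation}\label{eq:N}
\mathcal N(A)-R(A)^2=\sum_i\langle r_A(z_i),e_i\rangle+\sum_i\langle e_i^{(1)},e_i^{(2)}\rangle-\sum_i\langle P_Ae_i^{(1)},e_i^{(2)}\rangle .
\end{equation}
The second sum is centered with variance at most $CnH$.
The third is bounded by $K\|\sum_ie_i^{(1)}\otimes e_i^{(2)}\|_{\mathrm{op}}$, which is $O_p(\sqrt{nH})$ by Lemma \ref{lem:op}.

For the first sum, let $A^*$ minimize $R$ over the same class of subspaces, and put $r_i^*=r_{A^*}(z_i)$ and $p_i=z_i-r_i^*\in A^*$.
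Then
\[
r_A(z_i)=r_A(p_i)+r_i^*-P_Ar_i^*,\qquad \sum_i\|r_A(p_i)\|^2\le4R(A)^2 .
\]
The map $r_A$ is affine and $A^*$ has dimension $K-1$.
So there are orthonormal vectors $\bm o_1,\dots,\bm o_K\in\mathbb R^n$, not depending on $A$, such that $r_A(p_i)=\sum_ko_{ki}h_k(A)$ with $h_k(A)\in\HH$ and $\sum_k\|h_k(A)\|^2\le4R(A)^2$.
By the Cauchy--Schwarz inequality, the first sum in \eqref{eq:N} is at most
\[
2R(A)\Big(\sum_k\Big\|\sum_io_{ki}e_i\Big\|^2\Big)^{1/2}+\Big|\sum_i\langle r_i^*,e_i\rangle\Big|+\sqrt K\Big\|\sum_ir_i^*\otimes e_i\Big\|_{\mathrm{HS}}
\]
in absolute value.
The three random factors do not depend on $A$, and their second moments are at most $CH$, $CR(A^*)^2$ and $CHR(A^*)^2$.
The first sum is therefore bounded by $R(A)O_p(\sqrt H)\le R(A)^2/2+O_p(H)$.

Thus $\mathcal N(A)\ge R(A)^2/2-O_p(\sqrt{nH})$ uniformly in $A$.
Since $\E V\le CnH$, acceptance implies
\begin{equation}\label{eq:step1}
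\frac1n\sum_i\|z_i-\zeta_i\|^2=\frac{R(\widehat A)^2}{n}\le O_p(\sqrt{H/n}),
\end{equation}
where $\zeta_i$ is again the projection of $z_i$ on $\widehat A$.

\medskip\noindent\textit{Step 2. Some configuration nearly fits the $\zeta_i$.}
We claim that acceptance yields a configuration $\bm a$ with
\begin{equation}\label{eq:step2}
\frac1n\sum_i\psi_{\bm a}(\zeta_i)^2\le O_p(n^{-1/(2K-2)}).
\end{equation}
If $K=2$, then $\ell_{12}=\widehat A$ and the left side is zero for every $\bm a$.

Let $K\ge3$, condition on the first four replicates, and identify $\widehat A$ with $\mathbb R^{K-1}$.
After the positive denominators are cleared, $U_i(\bm a)>t$ is a polynomial inequality in $(Y_i^{(0)},\dots,Y_i^{(2K)},t)$ whose degree is bounded in terms of $K$.
The functions indexed by $\bm a$ therefore form a VC-subgraph class with index bounded in terms of $K$ \citep[Section 2.6]{VW96}.
For such a class, the expected supremum of a centered sum of independent terms is at most a constant times the square root of the sum of the second moments of the envelopes \citep[Section 7]{P90}.
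By \eqref{eq:env},
\[
\sup_{\bm a}\Big|\sum_i\{U_i(\bm a)-\bar U_i(\bm a)\}\Big|=O_p(\sqrt n),\qquad \sup_{\bm a}\sum_iU_i(\bm a)^2=O_p(n).
\]
On acceptance there is thus an admissible $\bm a$ with $\sum_i\bar U_i(\bm a)\le O_p(\sqrt n)$.

Write $\psi_i=\psi_{\bm a}(\zeta_i)$.
Keeping only the line farthest from $\zeta_i$ in \eqref{eq:mean} gives $\bar U_i(\bm a)\ge c\varpi(\psi_i)^{K-1}$.
Hence
\[
\Lambda:=\frac1n\sum_i\varpi(\psi_i)^{K-1}\le O_p(n^{-1/2}).
\]
By admissibility and \eqref{eq:env}, $\max_i\psi_i\le2n^{1/8}$ outside an event of probability $o(1)$.
Treating $\psi_i\le1$ and $\psi_i>1$ separately, we obtain
\[
\psi_i^2\le2\varpi(\psi_i)+2^{K+1}n^{1/4}\varpi(\psi_i)^{K-1}.
\]
Jensen's inequality now gives $n^{-1}\sum_i\psi_i^2\le2\Lambda^{1/(K-1)}+Cn^{1/4}\Lambda$.
This proves \eqref{eq:step2}, because $n^{-1/4}\le n^{-1/(2K-2)}$ for $K\ge3$.

\medskip\noindent\textit{Step 3. Conclusion.}
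The function $\psi_{\bm a}$ is $1$-Lipschitz on $\HH$.
Apply Proposition \ref{prop:geo} to the vectors $\sqrt T\bm m_i$, and pass from them to $\vartheta_i$, $z_i$ and $\zeta_i$ by \eqref{eq:b}, \eqref{eq:rep} and \eqref{eq:step1}.
Together with \eqref{eq:step2}, acceptance implies
\[
T\D^2\le O_p\big(n^{-1/(2K-2)}+\sqrt{H/n}+b^2+TH^{-2d}\big).
\]
Since $b^2\le\sqrt{H/n}\asymp TH^{-2d}\asymp T(nT^2)^{-2d/(4d+1)}$, the right side is $O_p(T\varepsilon_{n,T}^2)$.
\end{proof}

It remains to state and prove the three lemmas used above.

\begin{lemma}\label{lem:rep}
Under \textup{(A1)--(A4)} and \textup{(A6)}, the law of the observations used in Section \ref{sec:rep} is within $o(1)$ in total variation of a law with the following property.
For all pilot samples in a set of probability $1-o(1)$, the replicates are conditionally independent over $(i,l)$ and identically distributed over $l$, and their conditional means $z_i$ and deviations $e_i^{(l)}$ satisfy \eqref{eq:rep}.
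\end{lemma}

\begin{proof}
Note that $J^{-d}\asymp L^{-(s+1)/2}\asymp T^{-\gamma}$, and that $J\le CL$ because $s+1\le2d$.
The single pilot observations and the other blocks are at least $l_T$ periods apart.
Replacing their joint law by the product of their laws costs at most $nTC_0e^{-c_0l_T}=o(1)$ in total variation, by repeated use of the definition of $\beta$-mixing \citep{Y94}.
We work under the product law, which gives the stated independence.

\medskip\noindent\textit{Step 1. The population score.}
Fix $(i,\tau,j)$, and let $|\cdot|$ be the Euclidean norm.
By (A4) there is $\bm\theta^*$ such that $\bm B^\top\bm\theta^*$ is within $CJ^{-d}$ of $\mu_{i,\tau}+m_{i,\tau}$ on the $j$-th subinterval.
By (A3), $F_{i,\tau}(e|x)$ differs from its Taylor polynomial of degree $s$ at zero by at most $C|e|^{s+1}$.
This holds for all real $e$, since $F_{i,\tau}$ is bounded.
Hence $\bm g(\bm\theta)=\E\widehat{\bm g}_{\mathcal T}(\bm\theta)$ satisfies, for every $\bm\eta$,
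\begin{equation}\label{eq:score}
\bm g(\bm\theta^*+\bm\eta)=-\bm\Gamma\bm\eta+\bm p(\bm\eta)+O(|\bm\eta|^{s+1}+J^{-d}).
\end{equation}
Here $\bm\Gamma=J\E\{f_{i,\tau}(0|x_{it})\bm B(x_{it})\bm B(x_{it})^\top\}$ has eigenvalues in $[c,C]$.
The polynomial $\bm p$ has bounded coefficients and only terms of degrees $2,\dots,s$, so it is zero if $s=1$.

\medskip\noindent\textit{Step 2. The pilot.}
Consider the entries of $\bm B(x)\bm B(x)^\top$ and their products with $I\{y\le\bm B(x)^\top\bm\theta\}$, for all $\bm\theta$.
They form a bounded VC class that does not depend on $\tau$.
The expected number of pilot observations in the subinterval is of order $L/l_T$.
Apply Bernstein's inequality to this number, and then the Vapnik--Chervonenkis inequality conditionally on it.
The empirical and population means over the class differ by at most $L^{-2/5}/J$, except with probability $CT^C\exp(-cL^{1/5}/l_T)$.
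Since $L\ge c\sqrt T$ and $n\le T^\kappa$, the bound holds for all $(i,j)$ with probability $1-o(1)$.
Fix such a pilot sample.

By \eqref{eq:score}, $-\bm\eta^\top\widehat{\bm g}_{\mathcal T_0}(\bm\theta^*+\bm\eta)>0$ on the sphere $|\bm\eta|=C'L^{-2/5}$, for a large constant $C'$.
As $-\widehat{\bm g}_{\mathcal T_0}$ is a subgradient of the convex check loss, $|\widetilde{\bm\theta}-\bm\theta^*|\le C'L^{-2/5}$.
Because $\bm B$ contains an intercept, each entry of $\widehat{\bm\Gamma}$ is $J/(2h)$ times the difference of two empirical means from the class.
So $\|\widehat{\bm\Gamma}-\bm\Gamma\|\le C(h+L^{-2/5}/h)\le CL^{-1/5}$.
Consequently $\widehat{\bm\Gamma}^{-1}$ is bounded and $\bm M=\bm I-\widehat{\bm\Gamma}^{-1}\bm\Gamma$ has norm at most $CL^{-1/5}$, for all $(i,\tau,j)$.

\medskip\noindent\textit{Step 3. The noise of one block.}
We now display the index $j$.
For fixed vectors $\bm\theta_j$ and $\bm v_j$, let $\bm\xi_j=\widehat{\bm\Gamma}_j^{-1}\{\widehat{\bm g}_{\mathcal T,j}(\bm\theta_j)-\bm g_j(\bm\theta_j)\}$ and $|\bm v|^2=\sum_j|\bm v_j|^2$.
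Then $\sum_j\bm v_j^\top\bm\xi_j=N^{-1}\sum_{t\in\mathcal T}W_t$, where $W_t$ is a centered function of $(y_{it},x_{it})$.
The subintervals are disjoint, so $\E W_t^2\le CJ|\bm v|^2$ and $|W_t|\le CJ|\bm v|$.
Under geometrically decaying maximal correlations, Theorem 1.1 of \citet{S95} gives
\[
\E\Big|\sum_{t\in\mathcal T}W_t\Big|^p\le C_p\big\{(N\E W_t^2)^{p/2}+N\E|W_t|^p\big\},\qquad p\ge2 .
\]
Therefore
\begin{equation}\label{eq:noise}
\Big\|\sum_j\bm v_j^\top\bm\xi_j\Big\|_{L^p}\le C_p(L^{-1/2}+L^{-1+1/p})|\bm v|\le 2C_pL^{-1/2}|\bm v| .
\end{equation}

\medskip\noindent\textit{Step 4. Induction over the stages.}
Let $\bm\eta_j^{[\nu]}$ be an estimator of stage $\nu$ minus $\bm\theta_j^*$.
We claim that, for $1\le\nu\le3s$,
\begin{equation}\label{eq:ind}
\Big\|\sum_j\bm v_j^\top(\bm\eta_j^{[\nu]}-\E\bm\eta_j^{[\nu]})\Big\|_{L^p}\le C_pL^{-1/2}|\bm v|,\qquad
|\E\bm\eta_j^{[\nu]}|\le C(L^{-(2+\nu)/5}+T^{-\gamma}).
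\end{equation}
These bounds imply $\E|\bm\eta_j^{[\nu]}|^p\le C_pL^{-p/2}$.

We use the polarization identity.
If $P$ is a polynomial of degree at most $s$, then $\sum_{\mathcal S}c_{\mathcal S}P(\bar{\bm\theta}_{\mathcal S})$ is affine in each of $\bm\theta_1,\dots,\bm\theta_s$, and it equals $P(\bm\theta)$ when they all equal $\bm\theta$.
Indeed, it is the symmetric $s$-linear form of the homogeneous polynomial $t^sP(\bm\theta/t)$, evaluated at $(1,\bm\theta_1),\dots,(1,\bm\theta_s)$.
So $\sum_{\mathcal S}c_{\mathcal S}=1$.
Moreover, for independent inputs with a common mean, the expectation of the sum is $P$ evaluated at that mean.

Put $\bar{\bm\eta}_{\mathcal S}=\bar{\bm\theta}_{\mathcal S}-\bm\theta_j^*$.
By \eqref{eq:newton} and \eqref{eq:score},
\[
\bm\eta_j^{[\nu]}=\sum_{\mathcal S}c_{\mathcal S}\Big\{\bm M_j\bar{\bm\eta}_{\mathcal S}+\widehat{\bm\Gamma}_j^{-1}\bm p_j(\bar{\bm\eta}_{\mathcal S})+O(|\bar{\bm\eta}_{\mathcal S}|^{s+1}+J^{-d})+\bm\xi_{j,\mathcal S}\Big\}.
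\]
Given the inputs, the $\bm\xi_{j,\mathcal S}$ are centered and satisfy \eqref{eq:noise}.
For $\nu=1$ all other terms are nonrandom and of order $L^{-3/5}$, which gives \eqref{eq:ind}.

For $\nu\ge2$, the induction hypothesis controls the fluctuation of the first term.
The two middle terms are $O(L^{-1})$ in $L^p$, so they contribute at most $C_p\sqrt J|\bm v|/L\le C_p'L^{-1/2}|\bm v|$.
This proves the first bound in \eqref{eq:ind}.
Taking expectations and using polarization,
\[
\E\bm\eta_j^{[\nu]}=\bm M_j\E\bm\eta_j^{[\nu-1]}+\widehat{\bm\Gamma}_j^{-1}\bm p_j(\E\bm\eta_j^{[\nu-1]})+O(T^{-\gamma}).
\]
The right side has norm at most $CL^{-1/5}|\E\bm\eta_j^{[\nu-1]}|+CT^{-\gamma}$, which proves the second bound.

\medskip\noindent\textit{Step 5. Conclusion.}
At $\nu=3s$ we have $(2+\nu)/5\ge(s+1)/2$.
The bias of $\widehat Q_{i,\tau}$ is therefore at most $CT^{-\gamma}$, uniformly in $x$, and the first bound in \eqref{eq:rep} follows.
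For $\varphi\in L^2[0,1]$, take $\bm v_j=\int\varphi\bm B_j$ in \eqref{eq:ind}, so that $|\bm v|^2\le C\|\varphi\|_2^2/J$.
This gives
\[
\big\|\sqrt T\langle\widehat Q_{i,\tau}-\E\widehat Q_{i,\tau},\varphi\rangle\big\|_{L^p}\le C_p\|\varphi\|_2 .
\]
Minkowski's inequality over the levels yields the second bound in \eqref{eq:rep}, since $Q^{-1}\sum_q\|\Pi v_q\|_2\le\|v\|$.
Finally, the range of $\Pi$ has dimension at most $CH$.
So $\|e_i^{(l)}\|^2$ is an average over the levels of sums of at most $CH$ squared coordinates, each bounded in $L^{p/2}$.
This gives the third bound.
\end{proof}

\begin{lemma}\label{lem:clt}
For each $n$, let $W_1,\dots,W_n$ be independent with $\E W_i^4\le C$ and $|\sum_i\E W_i|\le Cn^{1/2-c}$.
Let $\widehat V\ge0$ satisfy $\widehat V\ge\sum_i\mathrm{Var}(W_i)-O_p(\sqrt n)$.
Then, for every $z>0$,
\[
\limsup_{n\to\infty}\PP\Big(\sum_iW_i>z\sqrt{\widehat V+n/\log n}\Big)\le1-\Phi(z).
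\]
\end{lemma}

\begin{proof}
Let $\sigma^2=\sum_i\mathrm{Var}(W_i)$.
The sum of the means is $o(\sqrt{n/\log n})$ and can be ignored.
Along a subsequence with $\sigma^2\le n/\log^2n$, the probability tends to zero by Chebyshev's inequality.
Along a subsequence with $\sigma^2>n/\log^2n$, Lyapunov's condition holds, and $\widehat V+n/\log n\ge\sigma^2$ with probability tending to one.
\end{proof}

Since the array in Lemma \ref{lem:clt} is arbitrary, the conclusion is uniform over all laws, including conditional ones, that satisfy the hypotheses uniformly.

\begin{lemma}\label{lem:op}
Under \eqref{eq:rep}, for every $\epsilon>0$,
\[
\E\Big\|\sum_ie_i^{(1)}\otimes e_i^{(2)}\Big\|_{\mathrm{op}}\le C_\epsilon(\sqrt{nH}+Hn^\epsilon).
\]
\end{lemma}

\begin{proof}
Let $G_i=e_i^{(1)}\otimes e_i^{(2)}$, and let $g_i$ be independent standard normal variables.
By symmetrization it suffices to bound $\E\|\sum_ig_iG_i\|_{\mathrm{op}}$.
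Given the $G_i$, this operator acts between spaces of dimension at most $n$.
Corollary 2.2 and Lemma 2.5 of \citet{BBvH23} bound its conditional expected norm by $C(\sigma+v\log^{3/2}n)$, where
\[
\sigma^2=\max\Big(\Big\|\sum_iG_iG_i^*\Big\|_{\mathrm{op}},\Big\|\sum_iG_i^*G_i\Big\|_{\mathrm{op}}\Big),\qquad
v^2=\sup_{\|M\|_{\mathrm{HS}}\le1}\sum_i\langle G_i,M\rangle_{\mathrm{HS}}^2 .
\]
For independent random vectors $u_1,\dots,u_n$, symmetrization and the inequality of \citet{R99}, applied in their span, give
\[
\E\Big\|\sum_iu_i\otimes u_i\Big\|_{\mathrm{op}}\le2\Big\|\sum_i\E\,u_i\otimes u_i\Big\|_{\mathrm{op}}+C\log n\ \E\max_i\|u_i\|^2 .
\]
Apply this to $u_i=\|e_i^{(2)}\|e_i^{(1)}$, to $u_i=\|e_i^{(1)}\|e_i^{(2)}$, and to $u_i=G_i$ regarded as a vector.
The norm of $\E\,u_i\otimes u_i$ is at most $CH$ in the first two cases, and it equals $\|\Sigma_i\|_{\mathrm{op}}^2\le C$ in the third.
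In all three cases $\E\max_i\|u_i\|^2\le C_\epsilon H^2n^{\epsilon}$ by \eqref{eq:rep}.
Hence
\[
\E\sigma^2\le C_\epsilon(nH+H^2n^\epsilon\log n),\qquad \E v^2\le C_\epsilon(n+H^2n^\epsilon\log n).
\]
The claim follows because $H\ge n^{1/(4d+1)}\ge c\log^3n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:plower}

\begin{proof}
For each term of \eqref{eq:rate} we construct two priors.
The first is supported on $\mathcal P_0$.
The second is supported on $\mathcal P$ and gives probability $1-o(1)$ to $\D\ge c\Delta$, where $\Delta$ is of the order of $\epsilon$ times that term.
It suffices to show that the $\chi^2$-divergence between the two mixtures can be made arbitrarily small by the choice of the constant $\epsilon$.

\medskip\noindent\textit{Step 1. A family of panels.}
Take $\phi_1,\phi_2\in C_c^\infty(0,1)$ with values in $[0,1]$ and disjoint supports, such that $\phi_j=1$ on a neighborhood of $I_j$.
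Put $\sigma_j=\int(\phi_j')^2$.
Let $u$ and $v$ be functions with zero integrals and small H\"older norms of order $d$.
Under $P_{u,v}$, the covariate $x$ is uniform on $[0,1]$, and $y$ has the conditional distribution function
\[
y-u(x)\phi_1(y)-v(x)\phi_2(y),\qquad 0\le y\le1 .
\]
The joint density $p_{u,v}=1-u\phi_1'-v\phi_2'$ lies in $[1/2,3/2]$.

The conditional $\tau$-th quantile is within $\|u\|_\infty+\|v\|_\infty$ of $\tau$, and a sufficiently small neighborhood of $\tau$ meets at most one of the two supports.
So for each $\tau$ the quantile is a function of $u(x)$ alone or of $v(x)$ alone, and this function is the same for all $(u,v)$.
By the implicit function theorem, its derivatives are bounded uniformly in $\tau$.
The quantile equals $\tau+u(x)$ for $\tau\in I_1$, and $\tau+v(x)$ for $\tau\in I_2$.

Let individual $i$ have independent observations from $P_{u_i,v_i}$.
Then (A1)--(A4) hold.
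Assumption (A5) holds if the $u_i$ take at most $K$ values and the $v_i$ take at most $K$ values, and $H_0$ holds if the pairs $(u_i,v_i)$ do.
Suppose instead that $K+1$ pairs, at mutual $L^2$ distance at least $\Delta$, are each shared by at least $cn$ individuals.
Since the levels are spread, the corresponding vectors $\bm m_i$ are at mutual distance at least $c'\Delta$.
Any $K$ centers miss one of them by $c'\Delta/2$, and hence $\D\ge c''\Delta$.

\medskip\noindent\textit{Step 2. The first term.}
Let $\varphi(x)=\sqrt{12}(x-1/2)$ and $\Delta=\epsilon T^{-1/2}n^{-1/(4K-4)}$.
Put $(u_i,v_i)=\Delta(\xi_{i1},\xi_{i2})\varphi$, with $\bm\xi_1,\dots,\bm\xi_n$ drawn independently from a law on $\mathbb R^2$.
Let $W$ be uniform on $\{0,\dots,K-1\}$.
By Gauss quadrature, as used by \citet{WY20}, there is a variable $W'$ taking $K-1$ values in $[0,K-1]$ whose moments up to order $2K-3$ are those of $W$.
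Define
\[
\pi_1=\tfrac12\delta_{(0,0)}+\tfrac12\mathrm{Law}(W,W-1),\qquad \pi_0=\tfrac12\delta_{(0,0)}+\tfrac12\mathrm{Law}(W',W'-1).
\]
The law $\pi_0$ has $K$ atoms, so it generates null models.
The law $\pi_1$ has $K+1$ atoms at mutual distance at least one.
Each of its coordinates takes only $K$ values, because $0$ is a value of both $W$ and $W-1$.
By Step 1 and the law of large numbers, $\pi_1$ generates models in $\mathcal P$ with $\D\ge c\Delta$ with probability $1-o(1)$.

Let $\bar p_0$ and $\bar p_1$ be the mixture densities of the $T$ observations of one individual.
The atom at the origin gives $\bar p_0\ge1/2$.
Also, $\int p_{u,v}p_{u',v'}=1+\sigma_1\langle u,u'\rangle+\sigma_2\langle v,v'\rangle$.
The signed measure $\pi=\pi_1-\pi_0$ annihilates all polynomials of degree at most $2K-3$.
Expanding the $T$-th power, we obtain
\begin{equation}\label{eq:chi}
\begin{split}
\int\frac{(\bar p_1-\bar p_0)^2}{\bar p_0}&\le2\iint\big\{1+\Delta^2(\sigma_1\xi_1\xi_1'+\sigma_2\xi_2\xi_2')\big\}^Td\pi(\bm\xi)\,d\pi(\bm\xi')\\
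&\le8\sum_{j\ge2K-2}\frac{(CT\Delta^2)^j}{j!}\le\frac{C\epsilon^{4K-4}}{n}.
\end{split}
\end{equation}
The $\chi^2$-divergence for the whole panel is thus at most $\exp(C\epsilon^{4K-4})-1$.

\medskip\noindent\textit{Step 3. The second term.}
We use a prior with random signs, as in \citet{IS03}.
Let $\Delta=\epsilon H^{-d}$, and take $\omega\in C_c^\infty(0,1)$ with $\int\omega=0$ and $\int\omega^2=1$.
With independent uniform signs $\varsigma_h$, put
\[
w(x)=\Delta\sum_{h=1}^H\varsigma_h\,\omega(Hx-h+1).
\]
Then $\|w\|_2=\Delta$, and the H\"older norm of $w$ is at most $C\epsilon$.
Let $u_i=\Delta(i\bmod K)\varphi$ under both hypotheses.
Under the null, $v_i=0$.
Under the alternative, $v_i=\pm w$ with independent uniform signs.
The alternative has at most $K$ groups at each level, and it has $2K$ distinct pairs $(u_i,v_i)$ in asymptotically equal proportions.
So $\D\ge c\Delta$ with probability $1-o(1)$.

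The supports of $\phi_1$ and $\phi_2$ are disjoint, so $p_{u,v}/p_{u,0}=1-v\phi_2'$.
The product of two such ratios has mean $1+\sigma_2\langle v,v'\rangle$ under $P_{u,0}$.
Let $w'$ be an independent copy of $w$, and put $\theta=\sigma_2\langle w,w'\rangle$.
Then
\[
1+\chi^2=\E\Big\{\frac{(1+\theta)^T+(1-\theta)^T}{2}\Big\}^n\le\E\cosh^n(T\theta)\le\E\exp(nT^2\theta^2/2).
\]
Here $\theta=\sigma_2\Delta^2H^{-1/2}Z$, where $Z$ is $H^{-1/2}$ times a sum of $H$ independent uniform signs.
Since $nT^2\le H^{4d+1}$, the exponent is at most $\sigma_2^2\epsilon^4Z^2/2$.
Finally, $\E\exp(tZ^2/2)\le(1-t)^{-1/2}$ for $0\le t<1$.
Hence $\chi^2\le(1-\sigma_2^2\epsilon^4)^{-1/2}-1$, which tends to zero with $\epsilon$.
\end{proof}

\end{document}
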